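# A strict arity hierarchy for auxiliary inductive predicates in cyclic proof systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The cyclic proof system $\mathrm{CLKID}^\omega$ for first-order logic with inductive definitions does not admit cut-elimination. Oda and Kimura showed that this remains so when the inductive predicates and functions are unary. A prover must therefore find lemmas. One may still hope that the lemmas for a unary goal can be stated with inductive predicates of small arity.

This paper shows that they cannot. We fix a language with equality, two constants, two unary function symbols and one unary inductive predicate. For every $k\ge2$ we give a sequent of this language, containing quantifiers, that becomes provable when suitable inductive predicates of arity at most $k$ are added. It has no cyclic proof, even with arbitrary cuts, whichever inductive predicates of arity less than $k$ are added. The same separation holds for explicit induction. We also show that no computable function of the goal bounds the arity that its proof needs.

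## 1 Introduction

An inductive predicate is specified by finitely many productions. For example, given a constant $\mathsf s$ and a unary function symbol $\mathsf{nx}$, the productions

$$\frac{}{\mathsf{FsT}(\mathsf s)}\qquad\qquad\frac{\mathsf{FsT}(x)}{\mathsf{FsT}(\mathsf{nx}\,x)}\tag{1}$$

define the set of elements reachable from $\mathsf s$. Brotherston and Simpson [5] studied two finitary sequent calculi for such predicates. The system $\mathrm{LKID}$ has an explicit induction rule. The system $\mathrm{CLKID}^\omega$ replaces that rule by case analysis and allows proofs with cycles. It suits proof search, because none of its rules asks for an induction hypothesis [4].

The need to guess formulas returns through the rule (Cut). Cut-elimination fails in cyclic systems for separation logic [12] and bunched logic [17], and in $\mathrm{CLKID}^\omega$ itself [14]. Oda and Kimura [15] examined whether restricting the arity of inductive predicates recovers it, and found a counterexample with unary predicates and one unary function symbol. The property does hold in the propositional case [10, 11]. Oda and Kimura also asked whether cut formulas can be confined to a small search space without losing provability. This matters for provers that synthesize lemmas, such as [18].

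A lemma may need more than a new formula. It may need a new inductive predicate, unrelated to those in the goal. We call such a predicate *auxiliary*. Auxiliary predicates do not affect the validity of the goal. The infinitary system $\mathrm{LKID}^\omega$ never needs them, since it is cut-free complete [5]. For cyclic proofs, the failure of cut-elimination raises two questions.

- If a goal uses only unary inductive predicates and unary functions, is there a bound on the arity of the auxiliary predicates that its proof needs?
- If there is no fixed bound, can one be computed from the goal?

We answer both negatively. Our goals use the predicate $\mathsf{FsT}$ and the symbols $\mathsf s,\mathsf e,\mathsf{nx}$ of [15], together with one more unary function symbol. For each $k\ge2$ we construct a first-order sequent $S_k$ for which the least sufficient arity is exactly $k$, in both $\mathrm{LKID}$ and $\mathrm{CLKID}^\omega$ (Theorem 11). The lower bound allows arbitrary cuts and any number of auxiliary predicates of smaller arity. It also allows stratified definitions with first-order side conditions, and it does not count arguments that a recursion passes on unchanged.

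The closest earlier result is due to Berardi and Tatsuta [3]. They showed that adding the inductive predicate $\le$ to $\mathrm{LKID}$ is not conservative. Their argument compares two particular definition sets, and their sequent has a cyclic proof without $\le$. Das [8] studied a different resource, quantifier complexity, in cyclic arithmetic. Strict arity hierarchies for *expressive power* are known for Datalog and fixed-point logics [1, 9]. They do not give a hierarchy for provability, since a newly definable relation may be useless for proving statements that do not mention it. We know of no earlier unprovability result that holds against all auxiliary predicates of a given arity and fails at the next arity.

The sequent $S_k$ expresses a parity principle on a three-dimensional box of height $k$. Its ingredients come from Tseitin's parity constraints [19] and from the symmetric encoding of bits by Cai, Fürer and Immerman [6]. The lower bound is semantic. We construct a nonstandard model in which $S_k$ is false and all cyclic proofs that use smaller arity are sound. Its soundness argument combines the local soundness lemma of [5] with stage numbers, which were used for cyclic proofs in [2].

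Section 2 introduces the language and the sequents. Section 3 describes the proof systems and a soundness criterion. Section 4 proves the main theorem and its corollaries. Section 5 concludes.

## 2 The language and the sequents

### 2.1 Inductive definitions

We use classical first-order logic with equality. Each predicate symbol is either ordinary or inductive, and finitely many are inductive. A bar, as in $\bar x$, denotes a tuple. A sequent $\Gamma\vdash\Delta$ is a pair of finite sets of formulas.

**Definition 1 (Inductive definition set).** A *production* for an inductive predicate $P$ has the form

$$\frac{\varphi_1\quad\cdots\quad\varphi_m}{P(\bar t)},\tag{2}$$

where the *assumptions* $\varphi_i$ are atoms with ordinary or inductive predicate symbols. An *inductive definition set* is a finite set of productions.

A *standard model* interprets the inductive predicates as the least relations closed under the productions. A sequent is *valid* if it is true in all standard models.

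**Definition 2 (Extension).** The language $L_0$ consists of the constants $\mathsf s,\mathsf e$, the unary function symbols $\mathsf{nx},\mathsf f$, and the inductive predicate $\mathsf{FsT}$. An *extension* $\Phi$ is a language containing $L_0$, together with an inductive definition set whose productions for $\mathsf{FsT}$ are exactly (1). Its *arity* is the largest arity of its inductive predicates.

An extension may have new function symbols and ordinary predicates of any arity. Our lower bound applies to the following more liberal notion.

**Definition 3 (Layered extension, width).** In a *layered extension*, the inductive predicates are divided into layers $1,2,\dots$. A production for a predicate of layer $j$ may have two kinds of assumptions:

- *recursive assumptions*, which are atoms with predicates of layer $j$;
- *side assumptions*, which are arbitrary formulas whose inductive predicates lie in lower layers.

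The productions for $\mathsf{FsT}$ are still (1). The *width* is at most $r$ if each layer has a number $p$ such that:

1. every predicate of the layer has arity between $p$ and $p+r$;
2. in each production of the layer, the conclusion and the recursive assumptions have the same last $p$ argument terms.

**Example 4.** An extension of arity at most $r$ has width at most $r$: take one layer and $p=0$. For a formula $\varphi(\bar x,\bar y,\bar z)$ over lower layers with $|\bar x|=|\bar y|=r$, the productions

$$\frac{}{P(\bar u,\bar u,\bar z)}\qquad\qquad\frac{P(\bar x,\bar u,\bar z)\quad\varphi(\bar x,\bar y,\bar z)}{P(\bar y,\bar u,\bar z)}$$

form a layer of width at most $r$. Thus width $r$ covers arbitrarily nested transitive closures on $r$-tuples, with parameters and negation.

### 2.2 The sequents $S_k$

Write $\underline m$ for $\mathsf{nx}^m\mathsf s$. We encode nine relations in $L_0$ by the abbreviations

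$$R_j(x_1,\dots,x_m)\;:\equiv\;\exists u\Big(\mathsf f(\mathsf{nx}^4u)=\underline j\ \wedge\ \bigwedge_{i=1}^m\mathsf f(\mathsf{nx}^{i-1}u)=x_i\Big)\qquad(1\le j\le 9).$$

The first four have $m=1$ and are named $D_1,D_2,D_3,\mathrm{Mark}$. The other five have $m=4$ and are named $V_1,V_2,V_3,\mathrm{Adm},\mathrm{Run}$. The relation $\mathrm{Run}$ is needed only in Corollary 23.

Let $z$ be a variable, and put $n_1=n_2=\mathsf e$ and $n_3=z$. The following terms describe a box with these side lengths.

- A *cell* is a pair $(\bar x,A)$, with $\bar x=(x_1,x_2,x_3)$ and $A\subseteq\{1,2,3\}$, such that $D_a(x_a)$ for all $a$ and $x_a\ne n_a$ for $a\in A$. It is a *vertex*, *edge*, *face* or *cube* when $|A|$ is $0,1,2$ or $3$.
- The cell is a *boundary cell* if $x_a\in\{\mathsf s,n_a\}$ for some $a\notin A$.
- The tuple $\bar x+A'$ results from applying $\mathsf{nx}$ to the coordinates in $A'$. The *subcells* of $(\bar x,A)$ are the pairs $(\bar x+A',A'')$, indexed by the disjoint subsets $A',A''$ of $A$.
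- The edges of a face $(\bar x,\{a,b\})$ with $a<b$ are listed in the order $(\bar x,\{a\})$, $(\bar x+\{b\},\{a\})$, $(\bar x,\{b\})$, $(\bar x+\{a\},\{b\})$.
- A *value* of the edge $(\bar x,\{a\})$ is an element $w$ with $V_a(w,\bar x)$. It is *marked* if $\mathrm{Mark}(w)$.
- A *filling* of a face or cube is a tuple that gives a value for each of its 4 or 12 edges. A filling of a face is *admitted* if it satisfies $\mathrm{Adm}$.

Let $F_0=((\mathsf s,\mathsf s,\mathsf s),\{2,3\})$.

**Definition 5 (The sequents).** The formula $\mathrm{Box}(z)$ is the conjunction of the following first-order conditions.

- **(B1)** The function $\mathsf{nx}$ is injective and $\mathsf s$ is not in its range. For each $a$ we have $n_a\ne\mathsf s$ and $D_a(\mathsf s)$, and $D_a(x)\wedge x\ne n_a$ implies $D_a(\mathsf{nx}\,x)$.
- **(B2)** $V_a(w,\bar x)$ holds only if $(\bar x,\{a\})$ is an edge. Every edge has exactly two values, and different edges have no common value. Every boundary edge has exactly one marked value.
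- **(B3)** If two fillings of a face differ in exactly one place, then exactly one of them is admitted.
- **(B4)** Every cube has a filling whose restrictions to its six faces are admitted.
- **(B5)** The filling of a boundary face $F$ by marked values is admitted if and only if $F\ne F_0$.

The sequent $S_k$, whose succedent is empty, is

$$\mathrm{Box}(\underline k),\ \mathsf{FsT}(\mathsf e)\ \vdash\ .$$

Intuitively, each face carries a parity constraint. By (B4), the parities around each cube sum to $0$. If the box is finite, the parities on its surface must then sum to $0$ as well, whereas (B5) says that they sum to $1$.

## 3 The proof systems

### 3.1 Inference rules

Fix a layered extension $\Phi$. Following [5], we use the axiom, weakening, (Cut), the logical rules of LK, the axiom $\Gamma\vdash t=t,\Delta$, and the rules

$$\frac{\Gamma\vdash\Delta}{\Gamma[\theta]\vdash\Delta[\theta]}\,(\mathrm{Subst})\qquad\frac{\Gamma[x:=u,y:=t]\vdash\Delta[x:=u,y:=t]}{\Gamma[x:=t,y:=u],\,t=u\vdash\Delta[x:=t,y:=u]}\,(=\mathrm L).$$

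For a production (2) and a substitution $\theta$, the rule $(P\,\mathrm R)$ derives $\Gamma\vdash P(\bar t)[\theta],\Delta$ from the sequents $\Gamma\vdash\varphi_i[\theta],\Delta$.

The rule $(\mathrm{Case}\,P)$ derives $\Gamma,P(\bar u)\vdash\Delta$ from the sequents

$$\Gamma,\ \bar u=\bar t,\ \varphi_1,\dots,\varphi_m\vdash\Delta,$$

one for each production for $P$, with the free variables of the production renamed to be fresh. The inductive atoms among the $\varphi_i$ are the *case-descendants* of $P(\bar u)$.

### 3.2 Cyclic proof system $\mathrm{CLKID}^\omega$

**Definition 6 (Trace).** Let $\alpha$ and $\alpha'$ be inductive atoms in the antecedents of the conclusion and of a premise of a rule, respectively. They form a *trace pair* in the following cases.

1. The rule is (Subst), and $\alpha$ is $\alpha'[\theta]$.
2. The rule is $(=\mathrm L)$, and $\alpha,\alpha'$ are $\varphi[x:=t,y:=u]$ and $\varphi[x:=u,y:=t]$ for some $\varphi$.
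3. The rule is any other rule, and $\alpha$ is $\alpha'$.
4. The rule is $(\mathrm{Case}\,P)$ with principal formula $\alpha$, and $\alpha'$ is a case-descendant of $\alpha$.

In the last case the pair is *progressing*. A *trace* along a path is a sequence of atoms in which consecutive atoms form trace pairs.

**Definition 7 (Cyclic proof).** A $\mathrm{CLKID}^\omega(\Phi)$ *proof* is a finite derivation tree in which every open leaf (*bud*) is linked to an inner node with the same sequent (its *companion*). It must satisfy the *global trace condition*: when buds are identified with their companions, every infinite path from the root has a tail that carries a trace with infinitely many progressing pairs.

For an extension in the sense of Definition 2, this is the system of [5]. The system $\mathrm{LKID}(\Phi)$ has finite proofs without cycles, and induction rules in place of the case rules. We use only the following results about it.

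**Theorem 8 (Brotherston and Simpson [5]).** *Let $\Phi$ be an extension.*

1. *Suppose a sequent is true in every structure that is closed under the productions and satisfies their induction schemes for all formulas with parameters. Then it is provable in $\mathrm{LKID}(\Phi)$.*
2. *Every sequent provable in $\mathrm{LKID}(\Phi)$ is provable in $\mathrm{CLKID}^\omega(\Phi)$, and every sequent provable in $\mathrm{CLKID}^\omega(\Phi)$ is valid.*

The first statement is completeness for Henkin models.

### 3.3 Ranked models

A *model of true arithmetic* is a structure $\mathfrak B$ that is elementarily equivalent to $(\mathbb N,0,1,+,\times,<)$. We write $B$ for its universe. A relation on $B$ is *arithmetical* if it is definable in $\mathfrak B$ with parameters. Induction and the least number principle hold for arithmetical sets.

**Definition 9 (Ranked model).** A *ranked model* of a layered extension consists of a structure $M$ for its language, a model $\mathfrak B$ of true arithmetic, and a function $\mathrm{rk}_P:P^M\to B$ for each inductive predicate $P$, such that:

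- **(R1)** $M$ is closed under the productions.
- **(R2)** Every true atom $P(\bar a)$ is the conclusion of an instance of a production whose assumptions are true and whose recursive assumptions have smaller rank than $P(\bar a)$.
- **(R3)** Every relation on $B$ that is definable without parameters in the two-sorted structure $(M,\mathfrak B,(\mathrm{rk}_P)_P)$ is arithmetical.

**Proposition 10.** *Every sequent provable in $\mathrm{CLKID}^\omega(\Phi)$ is true in every ranked model of $\Phi$.*

The ranks need not be well-founded. The proof, given in Appendix A, uses (R3) to transfer the usual descent argument to $\mathbb N$.

## 4 Sequents that need auxiliary predicates of arity $k$

The following is our main theorem.

**Theorem 11.** *Let $k\ge2$.*

1. *There is an extension $\Phi_k$ of arity $k$ such that $S_k$ is provable in $\mathrm{LKID}(\Phi_k)$ and in $\mathrm{CLKID}^\omega(\Phi_k)$.*
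2. *If $\Phi$ is a layered extension of width less than $k$, then $S_k$ is not provable in $\mathrm{CLKID}^\omega(\Phi)$. In particular, for an extension of arity less than $k$, it is provable in neither system.*

### 4.1 The proof of Theorem 11 (1)

For a $k$-tuple $\bar w=(w_0,\dots,w_{k-1})$, let

$$\mathrm{Post}(\bar w,x,y):\equiv\bigwedge_{\ell<k}V_3(w_\ell,x,y,\underline\ell).$$

When this holds we call $\bar w$ a *post at* $(x,y)$. It gives a value for each vertical edge above $(x,y)$. Define

$$\mathrm{Start}(\bar w):\equiv\exists x\Big(\mathrm{Post}(\bar w,x,\mathsf s)\wedge\bigwedge_{\ell<k}\mathrm{Mark}(w_\ell)\Big),$$

$$\begin{aligned}\mathrm{Step}_1(\bar w,\bar w'):\equiv\exists x\,y\,u_0\cdots u_k\Big(&\mathrm{Post}(\bar w,x,y)\wedge\mathrm{Post}(\bar w',\mathsf{nx}\,x,y)\wedge\bigwedge_{\ell\le k}V_1(u_\ell,x,y,\underline\ell)\\&\wedge\mathrm{Mark}(u_0)\wedge\mathrm{Mark}(u_k)\wedge\bigwedge_{\ell<k}\mathrm{Adm}(u_\ell,u_{\ell+1},w_\ell,w'_\ell)\Big).\end{aligned}$$

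Define $\mathrm{Step}_2$ in the same way, with $\mathrm{Post}(\bar w',x,\mathsf{nx}\,y)$ as the second conjunct and $V_2$ in place of $V_1$.

The extension $\Phi_k$ has a binary predicate $\mathsf{Eq}$ and a $k$-ary predicate $Z$, with the productions

$$\frac{}{\mathsf{Eq}(x,x)}\qquad\frac{\mathrm{Start}(\bar w)}{Z(\bar w)}\qquad\frac{Z(\bar w)\quad\mathrm{Step}_2(\bar w,\bar w')}{Z(\bar w')}.$$

The last two are read as follows. In prenex form, $\mathrm{Start}$ and $\mathrm{Step}_2$ are existentially quantified conjunctions of equations. We drop the quantifiers and write each equation as an $\mathsf{Eq}$-atom. This gives productions in the sense of Definition 1.

Suppose that a structure as in Theorem 8 (1) satisfies $\mathrm{Box}(\underline k)$ and $\mathsf{FsT}(\mathsf e)$. It suffices to derive a contradiction.

By its production and its induction scheme, $\mathsf{Eq}$ is equality. Induction on $\mathsf{FsT}$ with the formula $H(x)\vee H(\mathsf e)$ gives the following principle for every formula $H$:

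$$H(\mathsf s)\wedge\forall x\big(H(x)\wedge x\ne\mathsf e\to H(\mathsf{nx}\,x)\big)\to H(\mathsf e).\tag{3}$$

In particular, $D_1(\mathsf e)$ and $D_2(\mathsf e)$ hold. By (B1), the elements $\underline0,\dots,\underline k$ are distinct and lie in $D_3$. Below, $x$ ranges over $D_1$ and $y$ over $D_2$. By (B2), a post determines its position.

**Parities.** Label the two values of each edge by $0$ and $1$, so that marked values of boundary edges get $0$. Write $\beta(w)$ for the label of $w$ and $\beta(\bar w)$ for the sum of the labels of $\bar w$. All sums are modulo 2. The function $\beta$ need not be definable, and it will not occur in any induction formula.

By (B3), each face $F$ has a bit $\tau(F)$ such that a filling is admitted exactly when its labels sum to $\tau(F)$. Each edge of a cube lies in two of its faces, so by (B4) the six bits of a cube sum to $0$. By (B5), $F_0$ is the only boundary face with $\tau(F)=1$. Put

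$$T_a(x,y)=\sum_{\ell<k}\tau\big((x,y,\underline\ell),\{a,3\}\big),$$

where $a=1$ and $x\ne\mathsf e$, or $a=2$ and $y\ne\mathsf e$.

In either case, let $\bar w$ be a post at $(x,y)$, and let $\bar w'$ be a post at the next position in direction $a$. Then

$$\mathrm{Step}_a(\bar w,\bar w')\iff\beta(\bar w)+\beta(\bar w')=T_a(x,y).\tag{4}$$

From left to right, add the $k$ face constraints. From right to left, take $u_0$ marked and choose $u_1,\dots,u_k$ in turn so that the constraints hold. Their sum gives $\beta(u_k)=0$, so $u_k$ is marked.

For $x,y\ne\mathsf e$, add the equations of the $k$ cubes above $(x,y)$. The inner horizontal faces cancel, and the top and bottom faces contribute $0$. Hence

$$T_1(x,y)+T_2(\mathsf{nx}\,x,y)=T_2(x,y)+T_1(x,\mathsf{nx}\,y).\tag{5}$$

On the boundary, for $x,y\neq\mathsf e$, we have

$$T_1(x,\mathsf s)=T_1(x,\mathsf e)=T_2(\mathsf e,y)=0,\qquad T_2(\mathsf s,y)=1\iff y=\mathsf s.\tag{6}$$

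**The contradiction.** Call a post *even* if it has an even number of unmarked entries. This is a first-order condition. If one coordinate of its position is $\mathsf s$ or $\mathsf e$, then the post $\bar w$ is even exactly when $\beta(\bar w)=0$. Let $G(x,y)$ say that $Z$ contains an even post at $(x,y)$.

*(a) $G(\mathsf s,\mathsf e)$ is false.* By (4), (6) and induction on $Z$, a post in $Z$ at $(\mathsf s,y)$ is even if and only if $y=\mathsf s$. We have $\mathsf e\ne\mathsf s$.

*(b) $G(\mathsf e,\mathsf e)$ is true.* The marked post witnesses $G(\mathsf e,\mathsf s)$. By (4) and (6), $G(\mathsf e,y)$ and $y\ne\mathsf e$ imply $G(\mathsf e,\mathsf{nx}\,y)$. Now apply (3).

*(c) If $x\ne\mathsf e$, then $G(\mathsf{nx}\,x,\mathsf e)$ implies $G(x,\mathsf e)$.* We show by induction on $Z$ that for every post $\bar w'\in Z$ at $(\mathsf{nx}\,x,y)$ there is a post $\bar w\in Z$ at $(x,y)$ with $\mathrm{Step}_1(\bar w,\bar w')$.

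If $\mathrm{Start}(\bar w')$ holds, take the marked post at $(x,\mathsf s)$. For the other production, suppose $\mathrm{Step}_2(\bar v',\bar w')$, where $\bar v'$ is at $(\mathsf{nx}\,x,y)$. Then $y\ne\mathsf e$. The induction hypothesis gives $\bar v\in Z$ at $(x,y)$ with $\mathrm{Step}_1(\bar v,\bar v')$. By (4) we can choose $\bar w$ with $\mathrm{Step}_2(\bar v,\bar w)$. Then $\bar w\in Z$, and (4) and (5) give $\mathrm{Step}_1(\bar w,\bar w')$.

Taking $y=\mathsf e$ in the statement just proved, and using $T_1(x,\mathsf e)=0$, we obtain (c).

By (a) and (c), principle (3) applies to $D_1(x)\wedge\neg G(x,\mathsf e)$. Its conclusion contradicts (b). ∎

### 4.2 The outline of the proof of Theorem 11 (2)

We build a box of height $k$ whose other two sides have nonstandard length. A row of faces of parity $1$ starts at $F_0$ and runs inward. The row has no last face, yet it does not reach the opposite side. Thus every cube is consistent, and $\mathrm{Box}(\underline k)$ is true. We turn this structure into a ranked model in four steps.

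1. Changing the place where the row ends gives an isomorphic structure (Lemma 15).
2. Therefore the structure defines only arithmetical sets of numbers (Lemma 17).
3. Fewer than $k$ elements cannot join the bottom of the box to its top. As a result, the orbit of such a tuple under a suitable group of automorphisms can be named by a number (Lemma 18).
4. A definition of width less than $k$ can therefore be evaluated on these names, inside arithmetic (Lemma 19).

### 4.3 The proof of Theorem 11 (2)

Fix $k\ge2$ and a layered extension $\Phi$ of width less than $k$. Also fix a finite set $W\subseteq\mathbb N^4$ to interpret $\mathrm{Run}$. For the present theorem it may be empty.

**Definition 12 (Separator).** Let $\mathfrak B$ be a model of true arithmetic and let $n\in B$. A *separator* for $(\mathfrak B,n)$ is a set $I\subseteq B$ such that $0\in I$, $n\notin I$, and $i\in I\Leftrightarrow i+1\in I$ for all $i\in B$.

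If a separator exists, then $n$ is nonstandard. If $n$ is nonstandard, the standard numbers form a separator.

From now on, cells are those of the box $[0,n]\times[0,n]\times[0,k]$ in $B^3$, so that $n_1=n_2=n$ and $n_3=k$. For a face $F$, let $\tau_I(F)=1$ if $F=((i,0,0),\{2,3\})$ with $i\in I$, and let $\tau_I(F)=0$ otherwise.

**Definition 13 (The structure $M_I$).** The *values* of an edge $E$ are $(E,0)$ and $(E,1)$. Define nine relations on numbers and values.

- $D_a$ is $[0,n_a]$.
- $V_a(w,\bar x)$ holds if $(\bar x,\{a\})$ is an edge and $w$ is one of its values.
- $\mathrm{Mark}$ consists of the values $(E,0)$ of boundary edges $E$.
- $\mathrm{Adm}$ consists, for each face $F$, of the fillings of $F$ whose bits sum to $\tau_I(F)$.
- $\mathrm{Run}$ is $W$.

A *fact* is a pair $(j,\bar a)$ with $\bar a$ in the relation named by $R_j$. A *record* is a fact, a value, or the symbol $*$. The universe of $M_I$ consists of the pairs $(\xi,i)$, where $\xi$ is a record and $i\in B$. We identify the number $i$ with $(*,i)$ and the value $w$ with $(w,0)$.

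Put $\mathsf s=0$, $\mathsf e=n$ and $\mathsf{nx}(\xi,i)=(\xi,i+1)$. For a fact $\xi=(j,\bar a)$, put $\mathsf f(\xi,4)=j$ and $\mathsf f(\xi,i-1)=a_i$ for $1\le i\le|\bar a|$. Elsewhere $\mathsf f$ is $0$.

For $1\le j\le 9$, the equation $\mathsf f(\mathsf{nx}^4u)=\underline j$ holds exactly when $u=((j,\bar a),0)$ for a fact $(j,\bar a)$. So the formulas $R_j$ define the nine relations above. Using a fixed coding of finite objects by numbers, we regard $M_I$ as defined in $(\mathfrak B,n,I)$ by fixed formulas.

An element $(\xi,i)$ *contains* the values that occur in $\xi$. It contains no value, or one value of an edge, or a filling of a face. In the last two cases we call that edge or face the *cell of* the element. The cells of a tuple are the cells of its entries.

**Lemma 14.** *$M_I$ satisfies $\mathrm{Box}(\underline k)$.*

*Proof.* Conditions (B1)–(B3) hold by construction. The face $((i,0,0),\{2,3\})$ is a boundary face only for $i=0$ and $i=n$. Since $0\in I$ and $n\notin I$, (B5) holds.

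For (B4), recall that $i\in I\Leftrightarrow i+1\in I$. A cube with a face of parity $1$ is therefore based at $(i,0,0)$ with $i\in I$, and it has exactly two such faces. Give bit $1$ to its edges $((i,0,0),\{3\})$ and $((i+1,0,0),\{3\})$, and bit $0$ to its other edges. In every other cube, give bit $0$ to all edges. ∎

A *flip* is a function $g$ from edges to $\mathbb Z/2$ that vanishes on boundary edges. It need not be definable. It acts on values by $(E,b)\mapsto(E,b+g(E))$, and on elements by acting on the values they contain. Flips commute and preserve cells.

For a face $F$, let $\delta g(F)$ be the sum of $g$ over the edges of $F$. For separators $I$ and $J$, a *shift from $I$ to $J$* is a flip $g$ with $\delta g=\tau_I+\tau_J$. Such a shift is an isomorphism from $M_I$ to $M_J$ that fixes all numbers.

**Lemma 15.** *For any separators $I,J$ for $(\mathfrak B,n)$, there is a shift from $I$ to $J$ that is nonzero only on edges whose vertices have first coordinate in the symmetric difference $I\triangle J$.*

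*Proof.* Let $g$ be $1$ exactly on the edges $((i,j,0),\{3\})$ with $i\in I\triangle J$ and $j\in I\setminus\{0\}$. Here $i,j\notin\{0,n\}$, so $g$ is a flip.

The two vertical edges of a face $((i,j,0),\{1,3\})$ get the same bit, because $i\in I\triangle J\Leftrightarrow i+1\in I\triangle J$. The two vertical edges of a face $((i,j,0),\{2,3\})$ get different bits exactly when $i\in I\triangle J$ and $j=0$. On the edges of every other face, $g$ vanishes. Hence $\delta g=\tau_I+\tau_J$. ∎

**Definition 16 (Natural formula).** Let $\varphi(\bar x;\bar y)$ be a formula of arithmetic with additional symbols for $n$ and $I$. It is *natural* if

$$(\mathfrak B,n,I)\models\varphi(\bar a;\bar b)\iff(\mathfrak B,n,J)\models\varphi(g\bar a;\bar b)$$

for every $(\mathfrak B,n)$, all separators $I,J$, every shift $g$ from $I$ to $J$, and all $\bar a$ in $M_I$ and $\bar b$ in $B$. A relation or function is natural if a natural formula defines it.

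Equality on $M_I$, the functions of $M_I$, and the relation "$x$ is the number $y$" are natural. So are the formulas of arithmetic in $\bar y$. Natural formulas are closed under Boolean operations and under quantification over $M_I$ and over $B$.

**Lemma 17.** *If $\varphi$ is natural and $\bar c$ is a tuple in $M_I$, then $\{\bar b\mid(\mathfrak B,n,I)\models\varphi(\bar c;\bar b)\}$ is arithmetical.*

*Proof.* We use the standard method of removing an irrelevant predicate by interpolation. Let $C$ be the finite set of first coordinates of vertices of the cells of $\bar c$. Expand $\mathfrak B$ by constants for $n$, for the codes of $\bar c$, and for the members of $C$. Let $T$ be the complete theory of this expansion.

For a new unary predicate symbol $X$, let $\sigma(X)$ say that $X$ is a separator, that $\bar c$ lies in $M_X$, and that $X$ contains exactly those members of $C$ that lie in $I$. The last clause is a finite conjunction of literals. Write $\varphi^X$ for $\varphi$ with $X$ as the separator.

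Consider any model of $T$, with sets $X,Y$ that satisfy $\sigma(X)$ and $\sigma(Y)$. The shift from $X$ to $Y$ given by Lemma 15 fixes $\bar c$, because $X\triangle Y$ is disjoint from $C$. By naturality, $\varphi^X(\bar c;\bar y)$ and $\varphi^Y(\bar c;\bar y)$ are equivalent in this model. By compactness there is $\chi\in T$ such that

$$\chi\wedge\sigma(X)\wedge\varphi^X(\bar c;\bar y)\ \to\ \big(\sigma(Y)\to\varphi^Y(\bar c;\bar y)\big)$$

is logically valid. Craig's interpolation theorem [7] gives an interpolant $\psi(\bar y)$ that contains neither $X$ nor $Y$. Interpreting both symbols as $I$ shows that $\psi$ defines the required relation in $\mathfrak B$. ∎

For a finite set $U$ of non-boundary vertices, let $g_U(E)$ be the number of endpoints of $E$ in $U$, modulo 2. Then $g_U$ is a shift from $I$ to $I$.

Write $\bar a\sim_{\bar c}\bar b$ if $g_U\bar a=\bar b$ for some such $U$ that contains no vertex of a cell of $\bar c$. This $g_U$ fixes $\bar c$. The relation $\sim_{\bar c}$ is an equivalence relation, since $g_U+g_{U'}=g_{U\triangle U'}$. Only the at most $4|\bar a|$ vertices of the cells of $\bar a$ matter. Hence the relation is definable, and its classes have at most $2^{4|\bar a|}$ members. It is natural because flips commute and preserve cells.

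The next lemma is where the height of the box is used.

**Lemma 18.** *For every $p$ there are a number $q$ and a natural relation "$\bar w$ is a frame for $\bar c$", with $|\bar c|=p$ and $|\bar w|=q$, such that every $\bar c$ has a frame. For every $r<k$ there is also a natural function $\iota(\bar a,\bar c,\bar w)\in B$, with $|\bar a|=r$, such that whenever $\bar w$ is a frame for $\bar c$,*

$$\iota(\bar a,\bar c,\bar w)=\iota(\bar b,\bar c,\bar w)\iff\bar a\sim_{\bar c}\bar b.$$

*Proof.* Call a cell *near* a tuple if each of its vertices is within distance $k$, in the maximum norm, of a vertex of a cell of the tuple. The number of near cells has a standard bound that depends only on $k$ and the length of the tuple. Let $q$ be this bound for length $p$. A *frame* for $\bar c$ is a $q$-tuple whose entries include a value of every edge near $\bar c$. This relation is natural, and frames exist.

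A *description* of $\bar a$ in $M_I$ is a pair

$$\big(g\bar a,\ \text{the restriction of }\tau_I+\delta g\text{ to the faces near }\bar a\big),$$

where $g$ is any flip. Here $g\bar a$ is a formal tuple and need not lie in $M_I$. Only a standard bounded number of bits of $g$ matter. So $\bar a$ has finitely many descriptions, and their least code $d(\bar a)$ is definable.

If $g'$ is a shift from $I$ to $J$, the description of $g'\bar a$ in $M_J$ given by $g$ equals the description of $\bar a$ in $M_I$ given by $g+g'$. Hence $d$ is natural.

Let $d^+(\bar a,\bar w)$ code $d(\bar a)$ together with the set $\{(i,j)\mid a_i\text{ contains }w_j\}$. This function is also natural. We claim that for a frame $\bar w$ for $\bar c$,

$$d^+(\bar a,\bar w)=d^+(\bar b,\bar w)\ \Longrightarrow\ \bar a\sim_{\bar c}\bar b.\tag{7}$$

Given (7), the function $\iota(\bar a,\bar c,\bar w)=\min\{d^+(\bar b,\bar w)\mid\bar b\sim_{\bar c}\bar a\}$ has the required properties.

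To prove (7), assume its left-hand side. The tuples $\bar a$ and $\bar b$ have a common description, and hence the same cells. The sum of the two flips that give this description is a flip $g$ with $g\bar a=\bar b$ and with $\delta g=0$ on all faces near $\bar a$.

Divide the cells of $\bar a$ into *clusters*, the connected components under the relation of sharing a vertex. Let $K$ be a cluster, and let $Q$ be the smallest box that contains it. Since $K$ has at most $k-1$ cells, every side of $Q$ has length at most $k-1$. In particular, all faces of $Q$ are near $\bar a$.

Every closed edge path in the finite box $Q$ is a sum modulo 2 of boundaries of faces of $Q$. So $g$ sums to $0$ along every such path. Summing $g$ along paths from a fixed corner gives a function $h$ on the vertices of $Q$ such that

$$g(E)=h(v)+h(v')\quad\text{for every edge }E\text{ of }Q\text{ with endpoints }v,v'.$$

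Since $n_a\ge k$, the box $Q$ meets at most one of the planes $x_a=0$ and $x_a=n_a$, for each $a$. The boundary vertices in $Q$, if there are any, therefore form a union of at most three sides of $Q$ with a common corner. This set is connected by boundary edges of $Q$, on which $g$ vanishes. So $h$ is constant on it. After adding a constant to $h$, we may assume that $h$ vanishes on all boundary vertices in $Q$.

Suppose that $K$ shares a vertex with a cell of $\bar c$. Then every edge of $Q$ is near $\bar c$, and so has a value in $\bar w$. An entry $a_i$ with cell in $K$ contains exactly one of the two values of each edge of its cell. It also contains the same entries of $\bar w$ as $b_i=ga_i$ does. Hence $g$ vanishes on the edges of all cells in $K$.

For each remaining cluster $K$, put into $U$ those vertices of its cells at which the corresponding $h$ is $1$. The set $U$ contains no boundary vertex and no vertex of a cell of $\bar c$. Different clusters have no vertex in common, so $g_U$ agrees with $g$ on the edges of every cell of $\bar a$. Thus $g_U\bar a=\bar b$, which proves (7). ∎

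**Lemma 19.** *There are natural interpretations of the remaining symbols of $\Phi$, and natural rank functions, that make every $M_I$ a ranked model of $\Phi$.*

*Proof.* Interpret every new function symbol as constantly $0$ and every ordinary predicate as empty. We treat the inductive predicates by induction on layers. Suppose that the lower layers have natural interpretations. Then all terms, and all side assumptions of the current layer, are natural.

Let $p$ be the number that Definition 3 gives for this layer. Fix $\bar c\in M_I^p$ and a frame $\bar w$ for it, and write $\iota(\bar a)$ for $\iota(\bar a,\bar c,\bar w)$. A *$\bar c$-instance* of a production is an assignment under which the side assumptions are true and the common last $p$ arguments have the values $\bar c$. Each predicate of the layer has fewer than $k$ other arguments, so Lemma 18 applies to them.

Let $\pi$ be a production for $P$ whose recursive assumptions have predicates $P_1,\dots,P_m$. Let $\mathrm{Rel}_\pi(y,y_1,\dots,y_m)$ say that some $\bar c$-instance of $\pi$ has conclusion $P(\bar a,\bar c)$ and recursive assumptions $P_i(\bar a_i,\bar c)$ with $\iota(\bar a)=y$ and $\iota(\bar a_i)=y_i$. This is a natural relation, with $\bar c,\bar w$ as further arguments. For fixed $\bar c,\bar w$ it is arithmetical by Lemma 17.

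Consider the following simultaneous recursion on sets of numbers:

$$Y_P^0=\emptyset,\qquad Y_P^{t+1}=\{y\mid\mathrm{Rel}_\pi(y,y_1,\dots,y_m)\text{ for some }\pi\text{ for }P\text{ and some }y_i\in Y^t_{P_i}\}.$$

By coding finite derivation trees, we can express $y\in Y_P^t$ by a formula of arithmetic with the extra symbols $\mathrm{Rel}_\pi$. In $\mathbb N$, for every interpretation of these symbols, the sets so defined satisfy the recursion and increase with $t$. Our relations $\mathrm{Rel}_\pi$ are arithmetical, so the same holds in $\mathfrak B$ for all $t\in B$.

Define $P^t(\bar a,\bar c)$ by $\iota(\bar a)\in Y^t_P$. This is a natural relation of $\bar a,\bar c,\bar w$ and $t$. We claim:

> $(\ast)$ $P^{t+1}(\bar a,\bar c)$ holds if and only if $P(\bar a,\bar c)$ is the conclusion of a $\bar c$-instance whose recursive assumptions hold at stage $t$.

The "if" part is immediate. For the other part, the recursion gives a $\bar c$-instance whose recursive assumptions hold at stage $t$ and whose conclusion is $P(\bar a',\bar c)$, where $\iota(\bar a')=\iota(\bar a)$. By Lemma 18, some $g_U$ witnesses $\bar a'\sim_{\bar c}\bar a$. Apply $g_U$ to the assignment. It fixes $\bar c$, and by naturality it commutes with terms and preserves the side assumptions. It also preserves $\iota$, because it maps each tuple to an equivalent one. The result is the required instance.

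The relations $P^t$ do not depend on the frame. Indeed, take two frames for $\bar c$. The set of $t$ at which they give the same relations for all predicates of the layer is arithmetical by Lemma 17. It contains $0$, and it is closed under successor by $(\ast)$. Hence it is $B$. Quantifying the frame existentially, we obtain $P^t(\bar a,\bar c)$ as a natural relation of $\bar a,\bar c$ and $t$.

Let $P(\bar a,\bar c)$ hold if $P^t(\bar a,\bar c)$ holds for some $t$, and let its rank be the least such $t$. The least $t$ exists by Lemma 17. Both $P$ and its rank are natural. Conditions (R1) and (R2) follow from $(\ast)$, because the stages increase and stage $0$ is empty. This completes the induction on layers.

Finally, every relation definable without parameters in the resulting two-sorted structure is natural. Lemma 17 with the empty tuple gives (R3). ∎

*Proof of Theorem 11 (2).* Choose $(\mathfrak B,n)$ with a separator $I$, and expand $M_I$ by Lemma 19. The set $\{i\in B\mid\mathsf{FsT}(i)\}$ is arithmetical by Lemma 17. By (R1) it contains $0$ and is closed under successor, so it contains $n$. Thus $\mathsf{FsT}(\mathsf e)$ is true. By Lemma 14, $S_k$ is false in this ranked model. By Proposition 10 it has no proof in $\mathrm{CLKID}^\omega(\Phi)$. The last sentence of the theorem follows from Example 4 and Theorem 8 (2). ∎

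### 4.4 Corollaries of Theorem 11

**Corollary 20.** *Let $\mathcal C_k$ be the set of $L_0$-sequents provable in $\mathrm{CLKID}^\omega(\Phi)$ for some extension $\Phi$ of arity at most $k$. Then*

$$\mathcal C_1\subsetneq\mathcal C_2\subsetneq\mathcal C_3\subsetneq\cdots.$$

*Every extension can be enlarged by auxiliary predicates so that a new $L_0$-sequent becomes provable. Both statements also hold for $\mathrm{LKID}$.*

*Proof.* The sequent $S_k$ separates level $k$ from level $k-1$. Given $\Phi$, take $k$ greater than its arity, and add the auxiliary predicates of $\Phi_k$ under fresh names. ∎

Say that $P$ *depends on* $P'$ if $P'$ is $P$, or if $P'$ can be reached from $P$ by passing repeatedly from the conclusion of a production to one of its assumptions.

**Corollary 21.** *Let $k\geq 2$. In any extension, every cyclic proof of $S_k$ has a cut formula containing a predicate that depends on an inductive predicate of arity at least $k$.*

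*Proof.* Keep only the inductive predicates on which $\mathsf{FsT}$, or a predicate in some cut formula, depends. By induction from the root, no other inductive predicate occurs in the proof. So it is a proof in the smaller extension, which has arity at least $k$ by Theorem 11 (2). The predicate $\mathsf{FsT}$ depends only on itself. ∎

Oda and Kimura [15] ask whether cuts can be limited to formulas that are *presumable* from the goal, a notion introduced for separation logic in [16]. By Corollary 21 the answer is negative for $\mathrm{CLKID}^\omega(\Phi_k)$, under any reading in which a presumable formula uses only inductive predicates obtained by unfolding the goal.

**Corollary 22.** *The sequent $\mathrm{Box}(z),\mathsf{FsT}(z),\mathsf{FsT}(\mathsf e)\vdash$ is valid, but it is not provable in $\mathrm{CLKID}^\omega(\Phi)$ for any layered extension $\Phi$.*

*Proof.* In a standard model of the antecedent, $z=\underline k$ for some $k$, and $k\ge1$ by (B1). Section 4.1 uses $k\ge2$ only to bound the arity of $\mathsf{Eq}$. So $S_k$ is valid for every $k\ge1$, and no such model exists.

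A cyclic proof of the sequent in $\Phi$ would give a proof of every $S_k$, by (Subst) and a cut on $\mathsf{FsT}(\underline k)$. This is impossible when $k$ exceeds the arities of the inductive predicates of $\Phi$. ∎

**Corollary 23.** *There is no computable function $\mu$ on $L_0$-sequents such that every $S\in\bigcup_k\mathcal C_k$ has a cyclic proof in a layered extension of width at most $\mu(S)$. In particular, no computable function bounds the required arity.*

*Proof.* Take a deterministic two-counter machine with initial state $0$, halting state $1$, and counters initially zero. Read $\mathrm{Run}(t,\underline q,x,y)$ as "at time $t$ the state is $q$ and the counters are $x,y$". Let $\eta(z)$ be the conjunction of the following formulas, with $t,x,y$ universally quantified.

- The initial condition $\mathrm{Run}(\mathsf s,\mathsf s,\mathsf s,\mathsf s)$.
- For each increment of the first counter, $\mathrm{Run}(t,\underline q,x,y)\to\mathrm{Run}(\mathsf{nx}\,t,\underline{q'},\mathsf{nx}\,x,y)$.
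- For each test and decrement of the first counter, $\mathrm{Run}(t,\underline q,\mathsf s,y)\to\mathrm{Run}(\mathsf{nx}\,t,\underline{q'},\mathsf s,y)$ and $\mathrm{Run}(t,\underline q,\mathsf{nx}\,x,y)\to\mathrm{Run}(\mathsf{nx}\,t,\underline{q''},x,y)$.
- The corresponding formulas for the second counter.
- The halting condition $\mathrm{Run}(t,\underline1,x,y)\to z=\mathsf{nx}^2t$.

Let $S$ be the sequent $\eta(z),\mathrm{Box}(z),\mathsf{FsT}(\mathsf e)\vdash$.

Suppose that the machine halts after exactly $k-2$ steps. Then $\eta(z)$ logically implies $z=\underline k$, so $S\in\mathcal C_k$. Now let the set $W$ of Section 4.3 consist of the time-stamped configurations of the computation. Then $M_I$ satisfies $\eta(\underline k)$. As in the proof of Theorem 11 (2), $S$ has no cyclic proof in a layered extension of width less than $k$.

Hence $\mu(S)\ge k$, so $\mu(S)$ bounds the running time whenever the machine halts. This would decide the halting problem for two-counter machines, which is undecidable [13]. ∎

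**Remark 24.** These lower bounds are not caused by a lack of arithmetical knowledge. In our model $\mathsf{FsT}$ consists exactly of the numbers, since a counterexample of least rank would contradict (R2). The proof of Lemma 19 works for any natural interpretation of the new function symbols. We may therefore interpret symbols $+$ and $\times$ as in $\mathfrak B$ on numbers, and as $0$ elsewhere. So the unprovability statements persist when finitely many true sentences about zero, successor, $+$ and $\times$, relativized to $\mathsf{FsT}$, are added to the antecedent.

## 5 Conclusions and discussion

The arity of auxiliary inductive predicates gives a strict hierarchy of provability in $\mathrm{CLKID}^\omega$ and in $\mathrm{LKID}$. The hierarchy is already strict for first-order goals with one unary inductive predicate and two unary function symbols. Table 1 places the result among other restrictions on cyclic proofs.

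| Goals | Restriction on proofs | Is provability preserved? |
|---|---|---|
| Propositional | No cut | Yes [10, 11] |
| Atomic, with unary predicates and one unary function | No cut | No [15] |
| $L_0$-sequents | Any cuts, auxiliary predicates of bounded arity | No (Corollary 20) |
| $L_0$-sequents | Any cuts, arity bounded by a computable function of the goal | No (Corollary 23) |

*Table 1. Restrictions on cyclic proofs. The last two rows compare with proofs that may use arbitrary auxiliary predicates.*

For proof search, this means that guessing formulas over a fixed finite library of definitions is not enough. A procedure that is to find every $L_0$-sequent provable with auxiliary definitions must invent predicates, and it cannot compute in advance a bound on their number of arguments.

The proof also shows why arity matters. The parity that refutes $\mathrm{Box}(\underline k)$ is shared among the $k$ vertical edges of a post. A single formula can move it across a bounded distance. Moving it across the whole box takes a recursion, and that recursion must carry all $k$ shares at once.

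Our construction does not settle two cases. It uses quantified formulas in the goal, so it does not determine whether the hierarchy is strict for entailments between atoms, as in the base system of [15]. It also uses the second function symbol $\mathsf f$ to encode relations, so it does not apply to goals with a single unary function symbol and only unary predicates.

## Appendix A. The proof of Proposition 10

Suppose that the conclusion of a cyclic proof is false in a ranked model. Identify buds with their companions.

For a node $v$, an assignment that falsifies its sequent makes every inductive atom in the antecedent true. It therefore determines a vector of ranks, indexed by these atoms. Let $X_v$ be the set of all vectors obtained in this way. By (R3), each $X_v$ is arithmetical. The set at the root is nonempty. We claim:

> $(\dagger)$ For every node $v$ and every $\mathbf r\in X_v$, there are a premise $v'$ of the rule at $v$ and a vector $\mathbf r'\in X_{v'}$ with the following property. For every trace pair $(\alpha,\alpha')$ from $v$ to $v'$ whose predicates lie in the same layer, $\mathbf r'(\alpha')\le\mathbf r(\alpha)$, and the inequality is strict if the pair is progressing.

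Let $\rho$ be a falsifying assignment with rank vector $\mathbf r$. We consider cases according to the rule at $v$.

- For (Subst), assign to each variable $x$ the value of $x[\theta]$ under $\rho$. The two atoms of a trace pair then have the same argument values.
- For $(=\mathrm L)$, keep $\rho$. It satisfies $t=u$, so the argument values again agree.
- For $(\mathrm{Case}\,P)$, take the instance of a production given by (R2), and assign its values to the fresh variables. The case-descendants in the layer of $P$ have smaller rank than the principal formula. The atoms in the context keep their ranks.
- For $(P\,\mathrm R)$, (R1) shows that $\rho$ falsifies some premise.
- For the remaining rules, first-order soundness gives a false premise, after changing $\rho$ at most at an eigenvariable. The atoms in trace pairs keep their ranks.

This proves $(\dagger)$.

The proof has finitely many nodes. Hence $(\dagger)$, together with nonemptiness at the root, is a single formula of arithmetic in the parameters that define the sets $X_v$. Its existential closure is true in $\mathfrak B$, and therefore in $\mathbb N$. So there are sets of vectors of *natural numbers* with the same two properties.

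Starting at the root and applying $(\dagger)$ repeatedly to these sets, we obtain an infinite path labelled by such vectors. By the global trace condition, a tail of this path carries a trace with infinitely many progressing pairs. The layer never increases along a trace, so it is eventually constant. From that point on, the numbers attached to the trace never increase, and they decrease infinitely often. This is impossible in $\mathbb N$. ∎
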